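# The Number of Simulations Needed for Global Maximum Likelihood Estimation with Incomplete Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the worst-case number of conditional draws of the complete data needed to maximize an incomplete data log-likelihood to within a fixed additive error. The parameter has fixed dimension $d$, and the observation mechanism is accessible only through the draws. The maximum likelihood estimate (MLE) is unique, nondegenerate and in a known unit cube. The observed and complete data Hessians, and the Lipschitz constant of the former, are bounded by the sample size $n$. Neither concavity nor independence of the observations is assumed. The number of draws is of order $n$ for $d=1$, $n\log n$ for $d=2$, and $n^{(d+1)/3}$ for $d\ge3$. Thus the $O(n)$ count associated with stochastic approximation can be guaranteed under these conditions only for a scalar parameter. We also find how the order depends on a lower bound for the observed information. The optimal order is attained by multistart stochastic approximation with a new adaptive rule for comparing the runs. For $d\ge2$, every method that fixes its simulation points in advance loses at least a further factor $\log n$.

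AMS subject classification: Primary 62L20; secondary 62F10, 65C05, 68Q17.

Keywords: Global maximization, Incomplete data, Lower bound, Maximum likelihood, Stochastic approximation.

## 1 Introduction.

When the E-step of the EM algorithm (Dempster *et al.*, 1977) has no closed form, the usual remedy is to simulate the complete data from their conditional distribution. The Monte Carlo EM (MCEM) algorithm of Wei and Tanner (1990) works in this way, as do the Monte Carlo Newton-Raphson (MCNR) and stochastic approximation (SA) algorithms. Gu and Li (1998) compared these methods by counting simulation steps, that is, simulated complete data sets. They concluded that SA computes the MLE in $O(n)$ steps, against $O(n\log n)$ for MCEM and MCNR.

Their assumptions are smoothness and a unique nondegenerate maximum, so other local maxima are allowed. Their count, however, comes from a central limit theorem for a fixed data set and does not include the cost of finding the right mode. Later analyses, such as Delyon *et al.* (1999), Fort and Moulines (2003) and Gruffaz *et al.* (2024), concern stationary points or local maxima. The annealing methods of Doucet *et al.* (2002) and Gaetan and Yao (2003) aim at the global maximum, but we know of no matching upper and lower bounds for that task.

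We give such bounds under the assumptions of Gu and Li, with the constants scaled by $n$ and the MLE in a known cube. They cover all algorithms that learn about the observation mechanism only by conditional simulation. The worst-case cost is of order $n$ in dimension one, $n\log n$ in dimension two, and $n^{(d+1)/3}$ in higher dimensions. For $d\ge2$ the cost is superlinear even if the observed information is known to exceed $n^{0.99}$.

Simulation supplies noisy gradients of the log-likelihood, so two modes must be compared by integrating between them. This distinguishes the problem from global optimization with noisy function values (Wang *et al.*, 2018). Hall and Yatchew (2007) showed that derivative data reduce the effective dimension in nonparametric regression, and the exponent $d-2$ below is an effect of that kind.

The closest algorithmic work is Di Castro *et al.* (2011), who seek the best vertex of a graph from noisy differences along its edges. Their method for a path essentially handles $d=1$. On a grid of side $m$, their general bound is of order $m^{d+1}\log^3m$ at fixed accuracy. We reduce this to $m^2\log m$ for $d=2$ and $m^d$ for $d\ge3$. The plane is the delicate case. There the Gaussian width argument used for linear bandits (Katz-Samuels *et al.*, 2020) gives $m^2\log^2m$ under uniform sampling.

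Section 2 defines the algorithms and the precision criterion. Section 3 presents the new procedure and its guarantee. Section 4 gives the lower bounds and the example behind them, and Section 5 discusses their scope. The proofs are in the appendix.

## 2 Simulation Based Algorithms

Let $f(x|\psi)$, $\psi\in\mathbb R^d$, be the density of the complete data. The observation $y$ arises from $x$ by a possibly random mapping that does not depend on $\psi$. Write $p(x|y,\psi)$ for the conditional density, $l(\psi)$ for the observed log-likelihood, $H(\psi)$ for its Hessian and $\psi_0$ for the MLE.

A *simulation step* at $\psi$ draws $X$ from $p(x|y,\psi)$, independently of the past given $\psi$. Put $S(\psi)=\nabla_\psi\log f(X|\psi)$. The identities of Fisher and Louis (1982) state that
$$
\mathrm E\,S(\psi)=\nabla l(\psi),\qquad \operatorname{Cov}S(\psi)=H(\psi)-\mathrm E\,\nabla_\psi^2\log f(X|\psi). \tag{1}
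$$

An *algorithm with $k$ steps* knows $f$ and $y$. It makes $k$ simulation steps, sees each draw in full, and returns an estimate $\hat\psi$. It may randomize, and it may choose each parameter value in the light of earlier draws. It has a *fixed design* if it chooses all $k$ values before seeing any draw. SA, MCEM and MCNR are algorithms in this sense. Reweighting draws made at one parameter value, or on a preassigned grid, in the manner of Geyer and Thompson (1992), is a fixed design.

The algorithm has no other access to the mapping $x\to y$. Some such restriction is necessary, since otherwise it could compute $l$ by numerical integration with no simulation at all.

We say that the algorithm has *precision $\epsilon$* if
$$
\Pr\{l(\psi_0)-l(\hat\psi)\le\epsilon\}\ge 3/4. \tag{2}
$$
For quadratic $l$, the event in (2) says that $\hat\psi$ is within $(2\epsilon)^{1/2}$ standard errors of the MLE. Unlike distance to $\psi_0$, this criterion remains reasonable when two modes are almost tied.

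Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. The symbol $\|\cdot\|$ denotes the operator norm.

## 3 A Multistart Stochastic Approximation Procedure

### 3.1 Selection on a Grid and Motivation of the Algorithm

We shall run SA in each cell of a grid and then choose among the results. Consider the second task on its own.

Let $G=\{1,\dots,m\}^d$, where $m=2^J\ge2$, and put $L=m^d$. Let $F:G\to\mathbb R$ be unknown. Each edge $e=(u,v)$ between nearest neighbors, with a fixed orientation, can be measured repeatedly. All measurements are independent. Those of $e$ are identically distributed, with mean $\Delta_eF=F(v)-F(u)$ and variance at most $\sigma^2$.

Suppose that $d=2$, the errors are normal, and we fit $F$ by least squares from $B$ measurements per edge. The error surface is then a Gaussian free field. It has size $\sigma(\log m/B)^{1/2}$ at a typical vertex, but its maximum has size $\sigma B^{-1/2}\log m$ (Bolthausen *et al.*, 2001). We want to pay only for the typical error. For unrelated alternatives, median elimination achieves such a saving (Even-Dar *et al.*, 2006). Here, discarding vertices need not save much, because the survivors may be far apart. We instead choose the apparent best vertex many times, and measure more accurately wherever the choices accumulate.

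A *cube* will mean $G$ or one of its dyadic subcubes, down to single vertices. Write $\#Q$ for the number of vertices of $Q$, and $\bar F(Q)$ for the average of $F$ over $Q$. If $Q$ has side $s$ and $Q'$ is one of its $2^d$ children, there are coefficients not depending on $F$ such that
$$
\bar F(Q')-\bar F(Q)=\sum_{e\subset Q}\theta_{Q'}(e)\,\Delta_eF,\qquad |\theta_{Q'}(e)|\le (s/2)^{1-d}. \tag{3}
$$
To obtain them, pass from $Q$ to $Q'$ by halving one coordinate at a time. On each line in that direction, summation by parts writes the difference of the two averages as a combination of edge differences with coefficients in $[-1,1]$. Then average over the parallel lines, of which there are at least $(s/2)^{d-1}$.

For any cubes $Q'\subseteq Q$, add (3) along the chain of cubes between them, and replace each $\Delta_eF$ by an average of measurements. We call the result the *linear estimate* of $\bar F(Q')-\bar F(Q)$. It uses only edges inside $Q$, and it is zero when $Q'=Q$.

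**The Selection Algorithm, with integer parameter $B\ge1$:**

a) For each level $t=0,1,\dots$, assign to every edge five batches of $8^tB$ measurements. A batch is measured only when first needed, and is then kept. Let $D_t(Q',Q)$ be the median of the five corresponding linear estimates.

b) Perform rounds $j=1,\dots,L$. In round $j$, and for $t\ge1$, call $Q$ *$t$-crowded* if it contains at least $16^t\#Q$ of the earlier choices $v_1,\dots,v_{j-1}$, counted with multiplicity. Let $Q_t(v)$ be the largest $t$-crowded cube containing $v$, or $\{v\}$ if there is none. Put $Q_0(v)=G$. Choose $v_j$ to maximize
$$
\hat F_j(v)=\sum_{t\ge0}D_t\big(Q_{t+1}(v),Q_t(v)\big). \tag{4}
$$

c) Return $\hat v=v_j$, with $j$ uniform on $\{1,\dots,L\}$.

The cubes $Q_t(v)$ decrease with $t$ and equal $\{v\}$ once $16^t\ge L$. Hence (4) is a finite sum, and it estimates a telescoping sum equal to $F(v)-\bar F(G)$.

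**Theorem 1** *Let $R=m$ for $d=1$, $R=\log m$ for $d=2$, and $R=1$ for $d\ge3$. For every $F$, the selection algorithm makes at most $10dBm^d$ measurements, and*
$$
\mathrm E\,[\max F-F(\hat v)]\le C\sigma(R/B)^{1/2}.
$$

**Remark 1.** The crowded cubes are the stopping cubes of a Calderón-Zygmund decomposition, and the main counting step of the proof is a dyadic Carleson embedding argument; see Stein (1993). Taking a median of means is the device of Nemirovsky and Yudin (1983). What we add is the use of this decomposition, applied to the algorithm's own choices, to allocate the measurements.

### 3.2 The Algorithm for General Incomplete Data

Let $\lambda\ge0$ be a known lower bound for the observed information. The value $\lambda=0$ is allowed. For $0<\epsilon\le1$, define
$$
M=\min\{(n/\epsilon)^{1/3},\,n/\lambda\},\qquad
\Phi_d(M)=\begin{cases}1,&d=1,\\ \log M,&d=2,\\ M^{d-2},&d\ge3,\end{cases} \tag{5}
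$$
with $n/0=\infty$. Let $m$ be the least power of two with $m\ge d^{1/2}M$. Put $k=\lceil n/(\epsilon M)^2\rceil$ and $\gamma=\epsilon/(2n)$.

**The Multistart SA Algorithm:**

a) Divide $[0,1]^d$ into $m^d$ equal closed cells, indexed by $v\in G$. In each cell, start at the center $\phi_1$ and compute
$$
\phi_{i+1}=\Pi\{\phi_i+\gamma S(\phi_i)\},\qquad i=1,\dots,k, \tag{6}
$$
where $\Pi$ is projection onto the cell. Choose $a_v$ uniformly from $\phi_2,\dots,\phi_{k+1}$.

b) Apply the selection algorithm to $F(v)=l(a_v)$, with $B=\lceil R\rceil$. One measurement of the edge $(u,v)$ is the path sampling estimate (Gelman and Meng, 1998)
$$
\frac1k\sum_{i=1}^k(a_v-a_u)\cdot S\big(a_u+\tau_i(a_v-a_u)\big), \tag{7}
$$
where the $\tau_i$ are independent and uniform on $[(i-1)/k,i/k]$.

c) Return $\hat\psi=a_{\hat v}$.

The following assumptions are quantitative forms of those in Gu and Li (1998).

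**Assumption 1.** For all $\psi,\phi\in\mathbb R^d$, $\|H(\psi)\|\le n$ and $\|H(\psi)-H(\phi)\|\le n|\psi-\phi|$.

**Assumption 2.** The function $l$ has a unique global maximizer $\psi_0$, which lies in $[0,1]^d$. All eigenvalues of $-H(\psi_0)$ exceed $\lambda$.

**Assumption 3.** For all $x$ and $\psi$, $\|\nabla_\psi^2\log f(x|\psi)\|\le n$, and the identities (1) hold.

**Theorem 2** *Suppose that Assumptions 1-3 hold, $0<\epsilon\le1$ and $M\ge2$. The multistart SA algorithm uses at most $Cn\epsilon^{-2}\Phi_d(M)$ simulation steps and satisfies $\mathrm E[l(\psi_0)-l(\hat\psi)]\le C\epsilon$. Run with a suitable constant multiple of $\epsilon$, it has precision $\epsilon$ at a cost of the same order.*

## 4 On the Least Number of Simulations

### 4.1 Matching lower bounds

Let $N(n,\lambda,\epsilon)$ be the least number of steps with which some algorithm has precision $\epsilon$ on every problem satisfying Assumptions 1-3. Let $N_{\rm fix}(n,\lambda,\epsilon)$ be the corresponding number for fixed designs.

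**Theorem 3** *For each $d$ there are positive constants $c_0,c,C,n_0$ with the following property. If $n\ge n_0$, $0\le\lambda\le c_0n$ and $n^{-1/3}\le\epsilon\le1$, then*
$$
c\,\frac{n}{\epsilon^2}\,\Phi_d(M)\le N(n,\lambda,\epsilon)\le C\,\frac{n}{\epsilon^2}\,\Phi_d(M). \tag{8}
$$
*If also $d\ge2$, then*
$$
N_{\rm fix}(n,\lambda,\epsilon)\ge c\,\frac{n}{\epsilon^2}\,\Phi_d(M)\log M. \tag{9}
$$

Table 4.1. Order of $N$ for fixed $\epsilon$

| Dimension | $\lambda=0$ | $\lambda=n^a$, fixed $a\in[2/3,1)$ | $\lambda=c_0n$ |
|---|---|---|---|
| $d=1$ | $n$ | $n$ | $n$ |
| $d=2$ | $n\log n$ | $n\log n$ | $n$ |
| $d\ge3$ | $n^{(d+1)/3}$ | $n^{1+(1-a)(d-2)}$ | $n$ |

**Remark 2.** Gu and Li ask for $|\hat\psi-\psi_0|\le\delta n^{-1/2}$ with $\delta$ a small constant. By Assumption 1 this implies $l(\psi_0)-l(\hat\psi)\le\delta^2/2$. The lower bounds therefore apply to their criterion as well. Our upper bounds are for criterion (2).

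### 4.2 Example: binary responses with a shared random effect

Let the complete data be independent $N(\psi,I_d)$ vectors $X_1,\dots,X_n$, with average $T$. Given the complete data, let $Y_1,\dots,Y_n$ be independent binary responses with success probability
$$
w(T)=\exp\{(V(T)-\sup V)/n\},
$$
where $V$ is smooth and bounded. We observe $y=(1,\dots,1)$. Let $\varphi_n$ be the $N(0,I_d/n)$ density. The log-likelihood, up to an additive constant, and the conditional density of $T$ are
$$
l(\psi)=\log\int e^{V(t)}\varphi_n(t-\psi)\,dt,\qquad q_\psi(t)=e^{V(t)-l(\psi)}\varphi_n(t-\psi). \tag{10}
$$

Put $h=K/M$, where $K\ge1$ is a constant chosen in the appendix. Define
$$
V_*(t)=\frac{2nh^2}{M}\sum_{i=1}^d\cos(t_i/h),\qquad
g(t)=\frac{4\epsilon}{\#\mathcal R}\sum_{r\in\mathcal R}e^{-|t|^2/r^2}, \tag{11}
$$
where
$$
\mathcal R=\begin{cases}\{1/10\},&d=1,\\ \{2^jh:\ j=0,1,\dots;\ 2^jh\le h^{1/2}\},&d=2,\\ \{h\},&d\ge3.\end{cases}
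$$
The function $V_*$ has equal peaks at the points of $\mathcal Z=2\pi h\mathbb Z^d\cap[0,1]^d$. For $z\in\mathcal Z$, *problem $z$* is the model with
$$
V_z(t)=V_*(t)+g(t-z).
$$

We show in the appendix that its MLE is exactly $z$. The information about $z$ in one draw is controlled by $|\nabla g|^2/n$. In the plane, $g$ is a smoothed logarithmic cutoff, the familiar near-minimizer of this energy.

The observation is not an unlikely one. Under $\psi=z$, Jensen's inequality and the bound $\|\nabla^2V_z\|\le n/2$ proved below show that it has probability at least $e^{-d/4}$.

**Remark 3.** The lower bounds also hold when the mapping $x\to y$ is required to be deterministic, as shown at the end of the appendix. In that case the joint density of $(X,y)$ is known at every draw. Giving the algorithm these values therefore does not help in the worst case.

## 5 Discussion

For $d\ge2$, a uniform $O(n)$ guarantee under Assumptions 1-3 is possible exactly when the lower bound on the information is of order $n$. Otherwise the cost is governed by the number of places where the maximum could lie, and by the difficulty of comparing them through gradients.

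These are worst-case statements. The example has dependent responses and many nearly tied modes, and we claim no such lower bounds for concave likelihoods or for likelihoods that factor over independent units. We assume exact simulation, and we have not tried to make the constants small or to control their growth with $d$.

In Theorem 1, the numbers of measurements needed for an error of order $\sigma$ are $m^2$, $m^2\log m$ and $m^d$. These are also the orders of the maximal hitting time of simple random walk on the grid. We do not know whether the hitting time bounds the cost of selection on every graph.

## Appendix: Proofs of Theorems 1-3

### Proof of Theorem 1

*Step 1: the cost.* Let $t\ge1$. A $t$-crowded cube remains so in later rounds. The maximal $t$-crowded cubes of the last round are disjoint and contain at most $L$ choices in all, so they cover at most $16^{-t}L$ vertices. Level $t$ batches are needed only for edges inside these cubes, of which there are at most $d16^{-t}L$. This edge count is also valid for $t=0$. The number of measurements is therefore at most
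$$
\sum_{t\ge0}5\cdot8^tB\cdot d16^{-t}L=10dBL.
$$

For the rest of the proof, imagine that all batches are generated in advance and that the algorithm reads those it needs. Define
$$
W_t(v)=\max_{v\in Q'\subseteq Q}\big|D_t(Q',Q)-\bar F(Q')+\bar F(Q)\big|,\qquad \sigma_t^2=\frac{\sigma^2R}{8^tB}.
$$

*Step 2: a moment bound at each fixed vertex.* We show that
$$
\mathrm E\,W_t(v)^4\le C\sigma_t^4. \tag{12}
$$
Consider one of the five sets of level $t$ batches. Let $\xi_e$ be the error of the batch average on edge $e$. Let $\{v\}=A_0\subset\dots\subset A_J=G$ be the cubes containing $v$, so that $A_i$ has side $2^i$. Put
$$
\Gamma_i=\sum_{e\subset A_i}\theta_{A_{i-1}}(e)\xi_e=\sum_{s=0}^{i-1}\Gamma_{i,s},
$$
where $\Gamma_{i,s}$ collects the edges inside $A_{i-s}$ but not inside $A_{i-s-1}$. There are at most $d2^{(i-s)d}$ such edges. By (3),
$$
\operatorname{Var}\Gamma_{i,s}\le C\,\frac{\sigma^2}{8^tB}\,2^{-sd}\,2^{i(2-d)}.
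$$
For fixed $s$, the variables $\Gamma_{i,s}$, $i>s$, use disjoint sets of edges, so they are independent and centered. Also $\sum_{i=1}^J2^{i(2-d)}\le CR$. Doob's inequality for each $s$, followed by Minkowski's inequality, gives
$$
\Big(\mathrm E\max_{j\le J}\Big|\sum_{i=1}^j\Gamma_i\Big|^2\Big)^{1/2}\le C\sigma_t\sum_{s\ge0}2^{-sd/2}\le C\sigma_t.
$$
The error of the linear estimate for any pair $v\in Q'\subseteq Q$ is a difference of two of these partial sums. Hence the largest absolute error exceeds $a$ with probability at most $C\sigma_t^2/a^2$.

If $W_t(v)>a$, this happens for at least three of the five independent sets of batches. Thus $\Pr\{W_t(v)>a\}\le C\sigma_t^6/a^6$, which gives (12).

*Step 3: the errors at the chosen vertices.* Let $Z_{j,t}$ be the absolute error of the $t$th term of $\hat F_j(v_j)$. We claim that, on every run and for every $a>0$,
$$
\#\{j:Z_{j,t}>a\}\le 2^d16^{t+1}\,\#\{u:W_t(u)>a\}. \tag{13}
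$$
Let $\Omega=\{u:W_t(u)>a\}$. The claim is immediate if $\Omega=G$. Otherwise, partition $\Omega$ into its maximal cubes.

Suppose that $Z_{j,t}>a$. Then $W_t(u)>a$ for every $u$ in the cube $Q_{t+1}(v_j)$ of round $j$. That cube therefore lies in one maximal cube $A$ of $\Omega$, and we charge round $j$ to $A$.

The parent of $A$ contains $v_j$ and is strictly larger than $Q_{t+1}(v_j)$. It is therefore not $(t+1)$-crowded in round $j$, so it contains fewer than $16^{t+1}2^d\#A$ earlier choices. Applying this to the last round charged to $A$ shows that at most $16^{t+1}2^d\#A$ rounds are charged to $A$. Summing over $A$ proves (13).

Integrating (13) against $4a^3\,da$ gives $\sum_jZ_{j,t}^4\le C16^t\sum_uW_t(u)^4$. By Jensen's inequality and (12),
$$
\mathrm E\,\frac1L\sum_{j=1}^LZ_{j,t}\le C2^t\sigma_t. \tag{14}
$$

*Step 4: conclusion.* Fix a maximizer $v^*$ of $F$. Since $\hat F_j(v_j)\ge\hat F_j(v^*)$,
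$$
F(v^*)-F(v_j)\le\sum_{t\ge0}\{Z_{j,t}+W_t(v^*)\}.
$$
Average over $j$ and apply (12) and (14). The expected loss is at most
$$
C\sum_{t\ge0}2^t\sigma_t=C\sigma(R/B)^{1/2}\sum_{t\ge0}2^{-t/2}.\qquad\square
$$

### Proof of Theorem 2

By (1) and Assumptions 1 and 3, $\operatorname{Cov}S(\psi)\preceq2nI$ for all $\psi$.

*Step 1: the run in a cell containing $\psi_0$.* This cell has diameter at most $1/M$, so $H\preceq(n/M-\lambda)I$ on it. By (5), either $n/M=\lambda$ or $n/M^3=\epsilon$. In both cases, Taylor's formula gives, for $\phi$ in the cell,
$$
l(\psi_0)-l(\phi)\le\nabla l(\phi)\cdot(\psi_0-\phi)+\epsilon/2.
$$
Put $\delta_i=\phi_{i+1}-\phi_i$, $\xi_i=S(\phi_i)-\nabla l(\phi_i)$ and $r_i=|\psi_0-\phi_i|$. Since $\|H\|\le n$,
$$
l(\psi_0)-l(\phi_{i+1})\le\nabla l(\phi_i)\cdot(\psi_0-\phi_{i+1})+\frac n2|\delta_i|^2+\frac\epsilon2.
$$
We now follow the standard analysis of projected SA for smooth functions (Lan, 2012). The projection in (6) gives
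$$
S(\phi_i)\cdot(\psi_0-\phi_{i+1})\le\frac{r_i^2-r_{i+1}^2-|\delta_i|^2}{2\gamma}.
$$
Also $\xi_i\cdot\delta_i\le\gamma|\xi_i|^2+|\delta_i|^2/(4\gamma)$ and $n/2\le1/(4\gamma)$. Therefore
$$
l(\psi_0)-l(\phi_{i+1})\le\frac\epsilon2+\frac{r_i^2-r_{i+1}^2}{2\gamma}+\gamma|\xi_i|^2-\xi_i\cdot(\psi_0-\phi_i).
$$
The last term has mean zero. Averaging over $i$, we find that the candidate $a_v$ of this cell satisfies
$$
\mathrm E[l(\psi_0)-l(a_v)]\le\frac\epsilon2+\frac{1}{2\gamma kM^2}+2dn\gamma\le(d+2)\epsilon. \tag{15}
$$

*Step 2: the selection.* Condition on all the candidates. By (1), the measurement (7) has mean $l(a_v)-l(a_u)$. For neighboring cells, $r=|a_v-a_u|\le2/M$, so $nr^2/k\le4\epsilon^2$.

Given $\tau_i$, the $i$th summand in (7) has variance at most $2nr^2$. Its conditional mean varies by at most $nr^2/k$ over the range of $\tau_i$. The variance of (7) is thus at most
$$
\frac1k\{2nr^2+(nr^2/k)^2\}\le24\epsilon^2.
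$$
Theorem 1 with $B\ge R$, together with (15), gives $\mathrm E[l(\psi_0)-l(\hat\psi)]\le C_1\epsilon$ for a constant $C_1\ge1$.

*Step 3: the cost.* Since $n\ge\epsilon M^3$, we have $k\le2n/(\epsilon M)^2$. Also $m^dR=m^2\Phi_d(m)$ and $m\le2d^{1/2}M$. The number of steps is therefore at most
$$
km^d(1+10dB)\le Cn\epsilon^{-2}\Phi_d(M).
$$
Replacing $\epsilon$ by $\epsilon/(4C_1)$ increases $M$ by at most a constant factor, and Markov's inequality then gives (2). $\square$

### Proof of Theorem 3

The upper bound is Theorem 2. For the lower bounds we use the problems of Section 4.2. Since $M\le n^{4/9}$, we can make both $1/M$ and $Mn^{-1/2}$ as small as we wish by decreasing $c_0$ and increasing $n_0$. We do so after fixing $K$, without further mention.

We use two standard inequalities (Brascamp and Lieb, 1976; Bakry and Émery, 1985). Let $q=e^{-U}$ be a smooth probability density with $\nabla^2U\succeq(n/2)I$. For smooth functions $\chi$ and smooth positive densities $\tilde q$,
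$$
\operatorname{Var}_q\chi\le\frac2n\,\mathrm E_q|\nabla\chi|^2,\qquad
\mathrm{KL}(\tilde q\,\|\,q)\le\frac1n\,\mathrm E_{\tilde q}|\nabla\log(\tilde q/q)|^2. \tag{16}
$$
Here KL denotes Kullback-Leibler divergence.

*Step 1: Assumptions 1 and 3.* Let $V$ be $V_*$ or any $V_z$, and put $b_j=\sup_t\|\nabla^jV(t)\|$. Every $r\in\mathcal R$ is at least $h$, and $\epsilon\le n/M^3\le nh^2/M$. Hence $b_j\le C(n/M)h^{2-j}$ for $j=1,2,3$. That is,
$$
b_1\le CnK/M^2,\qquad b_2\le Cn/M,\qquad b_3\le Cn/K, \tag{17}
$$
with $C$ independent of $K$. In particular $b_2\le n/2$, so (16) applies to $q=q_\psi$.

Assumption 3 holds because $\nabla^2_\psi\log f=-nI$ and (10) may be differentiated under the integral. Differentiating either factor of that convolution, we obtain, for $T\sim q_\psi$ with mean $\mu$,
$$
\nabla l=\mathrm E\nabla V(T)=n(\mu-\psi),\qquad
H=\mathrm E\nabla^2V(T)+\operatorname{Cov}\nabla V(T)=n^2\operatorname{Cov}T-nI. \tag{18}
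$$
By (16), $0\preceq\operatorname{Cov}T\preceq(2/n)I$. Thus $\|H\|\le n$, and
$$
\mathrm E|T-\psi|\le b_1/n+(2d/n)^{1/2}. \tag{19}
$$
Applying (16) to $|t-\mu|^2$ also gives $\mathrm E|T-\mu|^4\le Cn^{-2}$.

For the Lipschitz bound, fix a unit vector $u$ and put $\chi(t)=\{u\cdot(t-\mu)\}^2-\operatorname{Var}(u\cdot T)$. The densities $q_\psi$ form an exponential family with natural parameter $n\psi$, so
$$
\nabla_\psi(u\cdot Hu)=n^3\,\mathrm E[\chi(T)(T-\mu)].
$$
Let $U=-\log q_\psi$. Integration by parts gives $\mathrm E[\chi\nabla U]=\mathrm E\nabla\chi=0$. Expand
$$
\nabla U(t)=\nabla U(\mu)+\nabla^2U(\mu)(t-\mu)+\eta(t),\qquad|\eta(t)|\le b_3|t-\mu|^2/2.
$$
Since $\mathrm E\chi=0$, it follows that $\nabla^2U(\mu)\,\mathrm E[\chi(T)(T-\mu)]=-\mathrm E[\chi\eta]$. The right side has norm at most $Cb_3n^{-2}$, and $\nabla^2U(\mu)\succeq(n/2)I$. Therefore
$$
|\nabla_\psi(u\cdot Hu)|\le Cb_3\le Cn/K.
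$$
We fix $K$ so that this is at most $n$. Assumption 1 follows.

*Step 2: Assumption 2.* Let $l_*$ and $l_z$ be the functions (10) for $V_*$ and $V_z$. Call a function positive definite if it equals $\int\cos(\omega\cdot t)\,\nu(d\omega)$ for a finite symmetric positive measure $\nu$. This class is closed under sums, products and exponentiation. Convolution with $\varphi_n$ multiplies $\nu$ by a strictly positive function.

Both $V_*$ and $g$ are positive definite, and the measure of $g$ has an everywhere positive density. Since $V_z(z+t)=V_*(t)+g(t)$, the function $t\mapsto e^{l_z(z+t)}$ is positive definite, and its measure dominates a positive density. Thus $\int\{1-\cos(\omega\cdot t)\}\,\nu(d\omega)>0$ for $t\ne0$, and $z$ is the unique global maximizer of $l_z$. The same argument without $g$ shows that $z$ is a global maximizer of $l_*$.

At $\psi=z$ in problem $z$, (18) gives $\mu=z$. Also $\nabla^2V_z(z)\preceq-(2n/M)I$. By (16)-(18), the largest eigenvalue of $H(z)$ is at most
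$$
-\frac{2n}{M}+b_3\Big(\frac{2d}n\Big)^{1/2}+\frac{2b_2^2}{n}
\le-\frac{2n}{M}+Cn^{1/2}+\frac{Cn}{M^2}<-\frac nM\le-\lambda.
$$
So every problem $z$ satisfies Assumptions 1-3.

*Step 3: an accurate estimate locates $z$.* Jensen's inequality, applied under each of the two conditional laws at $\psi$, gives
$$
\mathrm E_{*,\psi}\,g(T-z)\le l_z(\psi)-l_*(\psi)\le\mathrm E_{z,\psi}\,g(T-z).
$$
We have $|\nabla g|\le C\epsilon/h$. By (17) and (19), each of these expectations differs from $g(\psi-z)$ by at most $C\epsilon(1/M+Mn^{-1/2})\le\epsilon/2$.

Put $\rho=\max\mathcal R$. Since $l_*(z)\ge l_*(\psi)$, we have, whenever $|\psi-z|\ge\rho$,
$$
l_z(z)-l_z(\psi)\ge g(0)-g(\psi-z)-\epsilon\ge4\epsilon(1-e^{-1})-\epsilon>\epsilon.
$$
An algorithm with precision $\epsilon$ thus satisfies $|\hat\psi-z|<\rho$ with probability at least $3/4$ in problem $z$. We shall use only that this probability is at least $2/3$.

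Counting one coordinate at a time, any ball of radius $\rho$ contains at most a fraction
$$
\beta=(2\rho+2\pi h)^d
$$
of $\mathcal Z$. For small $h$ we have $\beta\le1/4$. If $d\ge2$, we also have $\beta\le Ch$.

*Step 4: the energy of $g$.* Write $\operatorname{ave}_z$ for the average over $\mathcal Z$, and note that $\#\mathcal Z\ge(2\pi h)^{-d}$. We claim that
$$
\mathcal E:=\sup_t\,\operatorname{ave}_z|\nabla g(t-z)|^2\le C\epsilon^2/\Phi_d(M). \tag{20}
$$
For $d=1$ this holds because $|\nabla g|\le C\epsilon$. For $d\ge3$,
$$
\operatorname{ave}_z|\nabla g(t-z)|^2\le C\epsilon^2h^{d-2}\sum_{z\in2\pi h\mathbb Z^d}\frac{|t-z|^2}{h^2}\,e^{-2|t-z|^2/h^2}\le C\epsilon^2h^{d-2}.
$$
For $d=2$, the radii are dyadic multiples of $h$, so
$$
|\nabla g(t)|\le\frac{8\epsilon}{\#\mathcal R}\sum_{r\in\mathcal R}\frac{|t|}{r^2}\,e^{-|t|^2/r^2}\le\frac{C\epsilon}{\#\mathcal R\,(|t|+h)}.
$$
The shell $jh\le|t-z|<(j+1)h$ contains at most $C(j+1)$ lattice points. Summing over $j\le1/h$, and bounding the remaining terms by one, gives
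$$
\operatorname{ave}_z(|t-z|+h)^{-2}\le C\log(1/h).
$$
Since $\#\mathcal R\ge\frac12\log_2(1/h)$, we obtain $\mathcal E\le C\epsilon^2/\log(1/h)$. As $h=K/M$, this proves (20).

*Step 5: arbitrary algorithms.* Take an algorithm with $k$ steps. Let $\mathbb P_z$ be the law of its entire run in problem $z$, including its internal randomness. Let $\mathbb P_*$ be the law when $V=V_*$. We require no accuracy of the algorithm under $\mathbb P_*$.

The law of $X$ given $T$ is the same in all these problems. The chain rule for divergence and (16) therefore give
$$
\mathrm{KL}(\mathbb P_*\|\mathbb P_z)\le\frac1n\sum_{i=1}^k\mathrm E_*|\nabla g(T_i-z)|^2,
$$
where $T_i$ is the value of $T$ in the $i$th draw. The average over $z$ is at most $k\mathcal E/n$. By Step 3 and Pinsker's inequality,
$$
\frac23\le\operatorname{ave}_z\mathbb P_z\{|\hat\psi-z|<\rho\}\le\beta+\Big(\frac{k\mathcal E}{2n}\Big)^{1/2}.
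$$
Hence $k\ge n/(3\mathcal E)$. With (20), this is the lower bound in (8).

*Step 6: fixed designs.* Since $0\le g\le4$, we have $q_{z,\psi}\le e^4q_{*,\psi}$. By (16),
$$
\mathrm{KL}(q_{z,\psi}\|q_{*,\psi})\le\frac{e^4}{n}\,\mathrm E_{*,\psi}|\nabla g(T-z)|^2.
$$
The law of a fixed design does not depend on $z$, so $\operatorname{ave}_z\mathrm{KL}(\mathbb P_z\|\mathbb P_*)\le e^4k\mathcal E/n$.

We finish with Fano's argument. Let $z$ be uniform on $\mathcal Z$. The event $|\hat\psi-z|<\rho$ has probability at least $2/3$ when the run has law $\mathbb P_z$. It has probability at most $\beta$ when the run has law $\mathbb P_*$ independently of $z$. The data processing inequality gives
$$
e^4k\mathcal E/n\ge\tfrac23\log(1/\beta)-\log2.
$$
For $d\ge2$ the right side is at least $c\log M$. With (20), this proves (9). $\square$

### Proof of Remark 3

Add independent uniform variables $U_1,\dots,U_n$ on $[0,1)$ to the complete data. Let $Y_i=1$ when the fractional part of $U_i+\zeta_i(T)$ is less than $w(T)$. Here $\zeta:\mathbb R^d\to[0,1)^n$ is constant on the cells of a grid of mesh $\kappa$. For each $\zeta$ the mapping is deterministic, and $l$, $q_\psi$ and $\nabla_\psi^2\log f$ are unchanged.

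Now give $\zeta$ independent uniform values on the different cells. Until two draws of $T$ fall in the same cell, the simulated $U_i$ are fresh independent uniform variables, which an algorithm could generate for itself. The densities $q_{z,\psi}$ are bounded uniformly in $z$ and $\psi$, so the probability of such a coincidence in $k$ steps tends to zero with $\kappa$.

An algorithm that succeeds with probability $3/4$ for all these deterministic mappings therefore yields one that succeeds with probability at least $2/3$ in every problem $z$. The new algorithm has the same number of steps, and has a fixed design if the original does. Steps 5 and 6 apply to it. $\square$

## REFERENCES

Bakry, D. and Émery, M. (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*, Lecture Notes in Mathematics 1123, 177-206.

Bolthausen, E., Deuschel, J.-D. and Giacomin, G. (2001). Entropic repulsion and the maximum of the two-dimensional harmonic crystal. *The Annals of Probability*, 29, 1670-1692.

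Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 366-389.

Delyon, B., Lavielle, M. and Moulines, E. (1999). Convergence of a stochastic approximation version of the EM algorithm. *The Annals of Statistics*, 27, 94-128.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society*, Ser. B, 39, 1-38.

Di Castro, D., Gentile, C. and Mannor, S. (2011). Bandits with an edge. arXiv:1109.2296.

Doucet, A., Godsill, S. J. and Robert, C. P. (2002). Marginal maximum a posteriori estimation using Markov chain Monte Carlo. *Statistics and Computing*, 12, 77-84.

Even-Dar, E., Mannor, S. and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7, 1079-1105.

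Fort, G. and Moulines, E. (2003). Convergence of the Monte Carlo expectation maximization for curved exponential families. *The Annals of Statistics*, 31, 1220-1259.

Gaetan, C. and Yao, J.-F. (2003). A multiple-imputation Metropolis version of the EM algorithm. *Biometrika*, 90, 643-654.

Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants: From importance sampling to bridge sampling to path sampling. *Statistical Science*, 13, 163-185.

Geyer, C. J. and Thompson, E. A. (1992). Constrained Monte Carlo maximum likelihood for dependent data. *Journal of the Royal Statistical Society*, Ser. B, 54, 657-699.

Gruffaz, S., Kim, K., Durmus, A. O. and Gardner, J. R. (2024). Stochastic approximation with biased MCMC for expectation maximization. arXiv:2402.17870.

Gu, M. G. and Li, S. (1998). A stochastic approximation algorithm for maximum-likelihood estimation with incomplete data. *Canadian Journal of Statistics*, 26, 567-582.

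Hall, P. and Yatchew, A. (2007). Nonparametric estimation when data on derivatives are available. *The Annals of Statistics*, 35, 300-323.

Katz-Samuels, J., Jain, L., Karnin, Z. and Jamieson, K. (2020). An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. *Advances in Neural Information Processing Systems*, 33.

Lan, G. (2012). An optimal method for stochastic composite optimization. *Mathematical Programming*, 133, 365-397.

Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *Journal of the Royal Statistical Society*, Ser. B, 44, 226-233.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley.

Stein, E. M. (1993). *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press.

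Wang, Y., Balakrishnan, S. and Singh, A. (2018). Optimization of smooth functions with noisy observations: Local minimax rates. arXiv:1803.08586.

Wei, G. C. G. and Tanner, M. A. (1990). A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms. *Journal of the American Statistical Association*, 85, 699-704.
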